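# The complexity of the solutions of Besov-penalized classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized empirical risk minimization is usually analysed through the size of the balls of the hypothesis space. We ask instead how many functions the procedure can actually return. For a penalty in the Besov space $\mathcal B_{spq}(\mathbb R^d)$ and noise-free labels with a boundary of dimension $d-1$, the solutions of norm at most $R$ have entropy $O(R^\gamma)$, where
$$\gamma=\max\Big\{\frac{d-1}{s-1/p},\ \frac ds\Big(1-\frac1{\max(p,q)}\Big)\Big\},$$
provided the two terms differ. The whole ball has the larger exponent $d/s$. We deduce an oracle inequality valid for every law of the input, and adaptive minimax rates for Hölder boundaries. For $p=q$ and $s>2+d/p$ both terms are attained. Outside the critical case, Besov regularization is then minimax optimal for large-margin problems if and only if $p<d(sp-1)/(sp-d)$.

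## 1. Introduction

### 1.1. Classification framework

Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be a closed cube. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with law $P$ on $\mathcal X\times\{-1,1\}$. The labels are noise-free: $Y=f^*(X)$, where $f^*$ is the unknown Bayes rule. The risk, hinge risk and empirical hinge risk of a function $f$ are
$$\mathcal R(f)=\mathbb P(\operatorname{sign}f(X)\ne Y),\quad \mathcal R_l(f)=\mathbb E(1-Yf(X))_+,\quad \widehat{\mathcal R}_l(f)=\frac1n\sum_{i=1}^n(1-Y_if(X_i))_+ .$$

Our standing assumption concerns only the size of the decision boundary. We write $|\cdot|$ for Lebesgue measure.

**(A)** There is a nonempty compact set $\Gamma\subset\mathcal X$ such that $f^*$ is locally constant on $\mathcal X\setminus\Gamma$, and $D(x)=\operatorname{dist}(x,\Gamma)$ satisfies $|\{D\le t\}|\le Lt$ for $0<t\le1$.

Any finite union of Lipschitz graphs qualifies. The marginal law $P_X$ is arbitrary.

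### 1.2. Besov regularization

Let $1\le p,q<\infty$ and $s>d/p$. Write $\|\cdot\|$ for the norm of $\mathcal B_{spq}(\mathbb R^d)$ and $B(R)$ for its ball of radius $R$. Loustau [11] introduced the classifier
$$\hat f_n\in\arg\min_{f}\Big(\widehat{\mathcal R}_l(f)+\alpha_n\Phi(\|f\|)\Big).\tag{1}$$
Here $\alpha_n>0$, and we take for $\Phi$ any increasing bijection of $[0,\infty)$.

Following [4], he bounded the local Rademacher averages of $B(R)$ and obtained rates when $f^*\in\mathcal B_{rp\infty}$. These rates have recently been improved in [16]. Two points are left aside in [11]. First, its condition (18) excludes noise-free labels. Second, a rule that jumps across a hypersurface lies in $\mathcal B_{rp\infty}$ only for $r\le1/p$, however smooth the hypersurface is. Section 3.3 of [11] asks for a link with the boundary fragment model of [12].

Without noise, the natural tool is a margin bound
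$$\mathcal R(\hat f_n)\lesssim\widehat{\mathcal R}_l(\hat f_n)+\frac{1+\|\hat f_n\|^{\gamma}}{n}.\tag{2}$$
For the hard-margin support vector machine (SVM) in a general Hilbert space the exponent is $2$, and [9] gives the sharp form. For Besov spaces, the covering argument of [1] and the entropy estimates of [3, 5] give the exponent $d/s$. No bound that is uniform over the ball can do better, because $B(R)$ shatters about $R^{d/s}$ points of a single class with margin one.

### 1.3. The set of solutions

Most elements of $B(R)$ solve (1) for no sample labelled by $f^*$ and no value of $\alpha_n$. How large is the set of those that do? The answer involves two exponents, both smaller than $d/s$:
$$\gamma_1=\frac{d-1}{s-1/p},\qquad\gamma_2=\frac ds\Big(1-\frac1{\bar p}\Big),\qquad \bar p=\max(p,q).$$
We set $\gamma=\max(\gamma_1,\gamma_2)$. One has
$$\gamma_1>\gamma_2\iff\bar p<d\,\frac{sp-1}{sp-d},\tag{3}$$
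which holds in particular when $p,q\le d$. Assuming $\gamma_1\ne\gamma_2$, we prove the following.

- The solutions in $B(R)$ have entropy $O(R^\gamma)$. Hence (2) holds with this $\gamma$, simultaneously for all $\alpha_n$ and $\Phi$.
- The best possible sample complexity, over all procedures, has exponent $\gamma_1$. Under (3), procedure (1) attains it, and is also adaptively minimax over Hölder boundary fragments.
- If $p=q$, $s>2+d/p$ and (3) fails, the sample complexity of (1) has exponent exactly $\gamma_2$. The procedure is then suboptimal by a power of $R$.

The closest earlier work that we know is by Paccolat, Spigler and Wyart [14]. From a scaling argument about support vectors near a flat interface, they predicted the learning exponent $(d-1+\xi)/(3d-3+\xi)$ for kernels with a singularity of order $\xi$. This number equals $1/(1+\gamma_1)$ for $p=2$ and $s=(d+\xi)/2$. Their argument is heuristic and Hilbertian. To our knowledge the entropy bound, the exponent $\gamma_2$ and the transition (3) are new.

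Section 2 sets up the wavelet notation and states the entropy bound. Section 3 gives its statistical consequences and the lower bounds. Section 4 discusses the limits of the results, and Section 5 contains the proofs.

## 2. Wavelet framework

### 2.1. Besov spaces and wavelets

Put
$$\sigma=s-1/p,\qquad a=sp-d>0,\qquad m=\lfloor s\rfloor+1,$$
so that $\sigma p=a+d-1$. Let $\phi,\psi$ be extremal-phase Daubechies functions of class $C^{2m}$, supported in $[0,S]$ (see [6]). Let $\psi^0,\dots,\psi^{2^d-1}$ be their tensor products, with $\psi^0=\phi^{\otimes d}$. For $l\ge1$, $\psi^l$ is orthogonal to the polynomials of degree at most $2m$.

An index $\lambda=(j,k,l)$ has level $j\ge0$, position $k\in\mathbb Z^d$ and type $l$, where $l=0$ is allowed only at level $0$. Set
$$\psi_\lambda(x)=\psi^l(2^jx-k),\qquad Q_\lambda=2^{-j}(k+[0,S]^d),\qquad c_\lambda(f)=2^{jd}\int f\psi_\lambda .$$
We use the standard norm
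$$\|f\|=\Big(\sum_{j\ge0}b_j^q\Big)^{1/q},\qquad b_j^p=2^{ja}\sum_{\lambda\text{ of level }j}|c_\lambda(f)|^p.\tag{4}$$

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $\{|x|\le1/4\}$ and with support in $\{|x|<1/2\}$. We need three classical facts [13, 17].

**(F1)** The series $f=\sum c_\lambda(f)\psi_\lambda$ converges uniformly, and $\|f\|_{L^p}+\|f\|_\infty\le C\|f\|$. Multiplication by a function of $C_c^\infty$ is bounded. If $s>2+d/p$, the space embeds in $C^{2+\epsilon}$ for some $\epsilon>0$.

**(F2)** If $Z$ is a finite $t/4$-separated set and $t\le\operatorname{diam}\mathcal X$, then for any choice of signs,
$$\Big\|\sum_{z\in Z}\pm\chi\big((\cdot-z)/t\big)\Big\|\le Ct^{-s}(t^d\,\#Z)^{1/p}.$$
This follows from the interpolation inequality $\|g\|\le C\|g\|_{L^p}^{1-s/m}\|g\|_{W^{m,p}}^{s/m}$.

**(F3)** Let $\operatorname{osc}_Qf$ be the distance in $L^\infty(Q)$ from $f$ to the polynomials of degree less than $m$. For cubes $Q$ of common side $t\le S$ and bounded overlap, $\sum_Q(\operatorname{osc}_Qf)^p\le Ct^a\|f\|^p$.

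Balls are compact for coefficientwise convergence, which on a ball implies uniform convergence on $\mathcal X$. Hence (1) has a solution. Our results hold for any measurable choice of it.

### 2.2. Complexity of the set of solutions

Call $f$ *extremal* if there are points $x_1,\dots,x_N\in\mathcal X$ such that
$$f^*(x_i)g(x_i)\ge f^*(x_i)f(x_i)\ \text{ for all }i\quad\Longrightarrow\quad\|g\|\ge\|f\|.$$
The extremal functions form a cone $\mathcal E$, which depends on $f^*$ but not on $P_X$ or $n$. Every solution of (1) lies in $\mathcal E$. So does every separating function of least norm, and every solution of (1) with another nonincreasing loss.

**Theorem 1.** *Suppose (A) holds and $\gamma_1\ne\gamma_2$. For every $R\ge1$, the set $\mathcal E\cap B(R)$ can be covered by $\exp(CR^\gamma)$ balls of radius $1/4$ for the supremum norm on $\mathcal X$. The constant $C$ depends only on $d,s,p,q,L,\mathcal X$ and the wavelets.*

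**Remark 1.** The traces of $\mathcal B_{spq}(\mathbb R^d)$ on a hyperplane form the space $\mathcal B_{\sigma pq}(\mathbb R^{d-1})$, whose entropy exponent is $\gamma_1$. Under (3), the solutions are thus no more numerous on the whole cube than the elements of the ball are on a hyperplane.

**Remark 2.** An extremal function is normed by a measure that has the sign of $f^*$. Such a measure cannot cancel itself away from $\Gamma$, so it has little mass there and can pay for few wavelet coefficients. This use of positivity is familiar from obstacle problems [7].

**Remark 3.** The norm displayed in [11] differs from (4) by summing over the types $l$ outside the $\ell^p$ norms. Theorem 1, Proposition 1 and Corollary 1 hold for that norm as well, as noted after Lemma 2.

## 3. Statistical performances

### 3.1. Oracle inequality

**Proposition 1 (Oracle inequality).** *Suppose (A) holds and $\gamma_1\ne\gamma_2$. For every $x>0$, with probability at least $1-e^{-x}$,*
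$$\mathcal R(f)\le4\widehat{\mathcal R}_l(f)+\frac{C(1+\|f\|^\gamma)+2x}{n}\qquad\text{for all }f\in\mathcal E.\tag{5}$$
*Consequently, the estimator*
$$\hat g_n\in\arg\min_f\Big(\widehat{\mathcal R}_l(f)+\frac{\|f\|^\gamma}{n}\Big)\tag{6}$$
*satisfies*
$$\mathbb E\,\mathcal R(\hat g_n)\le C\inf_f\Big(\mathcal R_l(f)+\frac{1+\|f\|^\gamma}{n}\Big).\tag{7}$$

**Remark 4.** The cone $\mathcal E$ enters only the analysis. The estimator (6) uses neither $\Gamma$ nor $L$. If $\gamma<1$ its penalty is not convex, but (6) reduces to a search over $R$ among the convex problems $\min_{B(R)}\widehat{\mathcal R}_l$.

### 3.2. Rates of convergence

Take $\mathcal X=[0,1]^d$ and write $x=(x',x_d)$. For $\beta\ge1$ and $\kappa>0$, let $\mathcal H(\beta,\kappa)$ be the set of noise-free laws such that:

- $f^*(x)=\operatorname{sign}(x_d-g(x'))$, where $g$ takes values in $[0,1]$ and has $\beta$-Hölder norm at most $L$;
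- $P_X(D\le t)\le Lt^\kappa$ for all $t>0$, where $\Gamma$ is the graph of $g$.

A bounded density gives $\kappa=1$.

**Corollary 1 (Rates of convergence).** *Suppose (3) holds and $1\le\beta<s-1/p$. Then*
$$\sup_{P\in\mathcal H(\beta,\kappa)}\mathbb E\,\mathcal R(\hat g_n)\le Cn^{-\frac{\kappa\beta}{\kappa\beta+d-1}}.$$
*For $L$ large enough, no estimator has a better rate.*

**Remark 5.** The estimator adapts to $\beta$ and $\kappa$ with no logarithmic loss. For $\kappa=1$ this is the classical rate for boundary fragments [12]. Deep networks attain the general rate up to logarithms [10], and noise-free lower bounds are studied in [8, 15]. With the entropy of the whole ball, the same proof would give $d-d/(sp)$ in place of $d-1$.

### 3.3. Optimality

Let $\mathcal P(R)$ be the set of noise-free laws that satisfy (A) and for which some $f\in B(R)$ has $Yf(X)\ge1$ almost surely. By (7), the risk of $\hat g_n$ over $\mathcal P(R)$ is at most $CR^\gamma/n$.

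**Theorem 2.** *Let $\mathcal X=[-T,T]^d$, with $T$ and $L$ large enough. There are constants $c,C,R_0>0$ such that the following holds for all $R\ge R_0$.*

*(i) For $n\ge R^{\gamma_1}$, with the infimum taken over all estimators,*
$$c\,\frac{R^{\gamma_1}}n\le\inf_{\tilde f_n}\sup_{P\in\mathcal P(R)}\mathbb E\,\mathcal R(\tilde f_n)\le C\,\frac{R^{\gamma_1}}n .$$

*(ii) Suppose $p=q>2$ and $s>2+d/p$. For every $\Phi$ and every sequence $\alpha_n\to0$, the solutions of (1) satisfy*
$$\liminf_{n\to\infty}\ n\sup_{P\in\mathcal P(R)}\mathbb E\,\mathcal R(\hat f_n)\ge cR^{\gamma_2}.$$

When $p=q$, the inequality $\gamma_2>\gamma_1$ forces $p>d\ge2$. Combining Theorem 2 with (7) therefore gives the transition.

**Corollary 2.** *In the setting of Theorem 2, let $p=q$, $s>2+d/p$ and $\gamma_1\ne\gamma_2$. For $R\ge R_0$ and $n\ge n_0(R)$,*
$$\sup_{P\in\mathcal P(R)}\mathbb E\,\mathcal R(\hat g_n)\asymp\frac{R^\gamma}{n},$$
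*with constants independent of $R$ and $n$. This is the minimax order if and only if $p<d(sp-1)/(sp-d)$.*

For example, take $d=2$, $s=3$ and $p=q=4$. The minimax exponent is $4/11$, that of Besov regularization is $1/2$, and that of the ball is $2/3$.

**Remark 6.** A smaller exponent in Theorem 1 would pass to (7) and contradict Theorem 2. The exponent of Theorem 1 is therefore sharp whenever (3) holds, and also in the setting of Corollary 2.

## 4. Conclusion

The solutions of (1) form a much smaller set than the ball that contains them. For moderate $p$ and $q$ their complexity is carried by the decision boundary, and the procedure is optimal. For large $p$, small wavelet coefficients cost very little. A few points near the boundary can then press the solution against the margin in a distant region, where it changes sign between the observations.

Three limits should be noted.

- We do not treat noisy labels, for which the norming measure has both signs inside each class.
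- We do not treat the critical case $\gamma_1=\gamma_2$.
- The exponent $\gamma_2$ is proved sharp only for $p=q$ and $s>2+d/p$. The proof uses a specially constructed law $P_X$, and we do not know whether the loss occurs for a uniform design.

## 5. Proofs

The constants $c,C$ may change from line to line. They never depend on $n$, $R$ or $P_X$.

### 5.1. Proof of Theorem 1

**Lemma 1.** *Let $f\in\mathcal E$ be nonzero. There is a finitely supported signed measure $\mu$ on $\mathcal X$ such that $\int g\,d\mu\le\|g\|$ for all $g$, with equality for $g=f$, and*
$$|\mu|(D\ge t)\le Ct^{-\sigma}\qquad\text{for all }t>0.$$

*Proof.* Take distinct points $x_i$ as in the definition of $\mathcal E$, and put $y_i=f^*(x_i)$. The convex sets
$$\{(y_ig(x_i))_i:\|g\|<\|f\|\}\quad\text{and}\quad\{z:z_i\ge y_if(x_i)\text{ for all }i\}$$
are disjoint. They are separated by a nonzero vector $(\mu_i)$, which must have nonnegative entries. The functional $\mu=\sum\mu_iy_i\delta_{x_i}$ is nonzero, and we scale it to have dual norm $1$. The separation then gives $\int f\,d\mu=\|f\|$. Moreover $|\mu|=f^*\mu$.

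For $t\le\operatorname{diam}\mathcal X$, let $Z$ be a maximal $t/4$-separated subset of $\{x\in\mathcal X:t\le D(x)<2t\}$. By (A), $\#Z\le Ct^{1-d}$. Put
$$g=\sum_{z\in Z}f^*(z)\chi\big((\cdot-z)/t\big).$$
The rule $f^*$ is constant on the convex set $\mathcal X\cap\{|x-z|<t\}$. Hence $f^*g\ge0$ on $\mathcal X$, and $f^*g\ge1$ where $t\le D<2t$. By (F2),
$$|\mu|(t\le D<2t)\le\int g\,d\mu\le\|g\|\le Ct^{-\sigma}.$$
Summing over $t,2t,4t,\dots$ proves the lemma. ∎

Only the indices for which $Q_\lambda$ meets $\mathcal X$ matter. We split those of level $j$ into *blocks*.

- The block $\Lambda_j$ contains the indices with $\operatorname{dist}(Q_\lambda,\Gamma)<2^{-j}$.
- For $0\le u\le j$, the block $\Lambda_{j,u}$ contains those for which $u$ is the least nonnegative integer with $\operatorname{dist}(Q_\lambda,\Gamma)\ge2^{-u}$.

The cubes of one level have bounded overlap, so (A) gives
$$\#\Lambda_j\le C2^{j(d-1)},\qquad\#\Lambda_{j,u}\le C2^{jd-u}.\tag{8}$$
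For a block $\Lambda$, let $K(\Lambda,\delta)$ be the number of $\lambda\in\Lambda$ with $|c_\lambda(f)|\ge\delta$. If $\Lambda$ has level $j$, every $f\in B(R)$ satisfies
$$K(\Lambda,\delta)\le\delta^{-p}R^p2^{-ja}.\tag{9}$$
Extremal functions satisfy a better bound far from $\Gamma$.

**Lemma 2.** *If $f\in\mathcal E\cap B(R)$ and $0<\delta\le1$, then*
$$K(\Lambda_{j,u},\delta)\le C\delta^{-p}R^p2^{-ja}\,(2^{u\sigma}/R)^{p/\bar p}.$$

*Proof.* Write $K$ for the left side and assume $K\ge1$. Let $\lambda$ be one of the indices counted. Since $c_\lambda(f)\neq0$, the map $t\mapsto\|f+t\psi_\lambda\|$ is differentiable at $0$. By Lemma 1 it dominates $\|f\|+t\int\psi_\lambda d\mu$, with equality at $0$. Therefore
$$\Big|\int\psi_\lambda\,d\mu\Big|=\Big(\frac{b_j}{\|f\|}\Big)^{q-1}2^{ja}|c_\lambda(f)|^{p-1}b_j^{1-p}\ge R^{1-\bar p}\,2^{ja}\delta^{p-1}b_j^{\bar p-p}.$$
We insert $b_j\ge2^{ja/p}\delta K^{1/p}$ and sum over the $K$ indices. The corresponding cubes lie in $\{D\ge2^{-u}\}$ and have bounded overlap, so
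$$R^{1-\bar p}\,\delta^{\bar p-1}(2^{ja}K)^{\bar p/p}\le C|\mu|(D\ge2^{-u})\le C2^{u\sigma}.$$
Solving for $K$ and using $\delta\le1$ gives the claim. ∎

For the norm of [11], apply this argument to each type $l$, with the corresponding partial norm $b_{jl}$ in place of $b_j$. The derivative of the norm with respect to $b_{jl}$ is again at least $(b_{jl}/R)^{\bar p-1}$, which is all that was used.

*Step 1: locating the dominant block.* Let $R=2^{J\sigma}$ with $J\in\mathbb N$, and put $\theta=\sigma p/\bar p$. Define
$$G(u)=J\sigma p-\theta(J-u)_+,\qquad j(u)=\frac{G(u)+u}{sp},\qquad H(u)=d\,j(u)-u .$$
By (8), (9) and Lemma 2, we have $K(\Lambda_{j,u},\delta)\le C\delta^{-p}2^{\min(jd-u,\,G(u)-ja)}$. The two terms of the minimum agree at $j=j(u)$, so
$$\min(jd-u,\,G(u)-ja)\le H(u)-\min(a,d)\,|j-j(u)|.$$

The function $H$ has slope $(d\theta-a)/(sp)$ on $[0,J]$ and slope $-a/(sp)$ beyond $J$. Its values at $0$ and $J$ are $J\sigma\gamma_2$ and $J\sigma\gamma_1$. The first slope is nonzero because $\gamma_1\ne\gamma_2$. Put $u^*=J$ if $\gamma_1>\gamma_2$, and $u^*=0$ otherwise. Then $H(u)\le J\sigma\gamma-c|u-u^*|$ for $u\ge0$.

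For the blocks $\Lambda_j$, (8) and (9) give instead the exponent
$$\min\big(j(d-1),\,J\sigma p-ja\big)\le J(d-1)-c|j-J|.$$

Set
$$\tau_J(\Lambda_{j,u})=|j-j(u^*)|+|u-u^*|,\qquad\tau_J(\Lambda_j)=|j-J|.$$
The function $j(u)$ is Lipschitz, uniformly in $J$. Hence there is $\epsilon>0$ such that, for every block, every $f\in\mathcal E\cap B(R)$ and every $\delta\le 1$,
$$K(\Lambda,\delta)\le C\delta^{-p}R^\gamma2^{-2\epsilon\tau_J(\Lambda)},\qquad\#\Lambda\le CR^\gamma2^{d\tau_J(\Lambda)}.\tag{10}$$
Also $|\tau_J-\tau_{J-1}|\le C$. For each $\epsilon'>0$, the sum of $2^{-\epsilon'\tau_J(\Lambda)}$ over all blocks is bounded uniformly in $J$.

*Step 2: progressive quantization.* We encode the coefficients by successive refinements, as in [5]. Put $\delta_J(\Lambda)=\delta_02^{-\epsilon\tau_J(\Lambda)/p}$. For $f\in\mathcal E\cap B(1)$ and $\lambda\in\Lambda$, let $z^J_\lambda$ be the number $2^{J\sigma}c_\lambda(f)/\delta_J(\Lambda)$ rounded towards zero. The array $z^J$ determines $2^{J\sigma}f$ on $\mathcal X$ up to an error $C\sum_\Lambda\delta_J(\Lambda)$. We fix $\delta_0\le 1$ so that this error is at most $1/4$.

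It remains to bound the number $N_J$ of possible arrays $z^J$. Write $\tau=\tau_J(\Lambda)$. By (10), $z^J$ has at most $K=CR^\gamma2^{-\epsilon\tau}$ nonzero entries in $\Lambda$, and $\#\Lambda\le KM$ with $M=2^{(d+\epsilon)\tau}$. The number of possible supports in $\Lambda$ is thus at most
$$\sum_{k\le K}\binom{\#\Lambda}k\le M^K(1+1/M)^{\#\Lambda}\le(eM)^K.$$
Given $z^{J-1}$, each entry of $z^J$ can take at most $C$ values, because $\delta_{J-1}/\delta_J\le C$. Therefore
$$\log N_J-\log N_{J-1}\le C2^{J\sigma\gamma}\sum_\Lambda(1+\tau_J(\Lambda))2^{-\epsilon\tau_J(\Lambda)}\le C2^{J\sigma\gamma}.$$
For $J=0$, only blocks with $\tau\le C$ carry nonzero entries, and these entries are bounded. So $N_0\le C$. Summing gives $\log N_J\le C2^{J\sigma\gamma}$. A general radius is handled by rounding it up to the form $2^{J\sigma}$. ∎

### 5.2. Proof of Proposition 1

We use the covering argument of [1]. Let $P_n$ be the empirical measure. For any event $W$ we have $\mathbb Ee^{-nP_n(W)}\le e^{-nP(W)/2}$, and hence
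$$\mathbb P\big(P(W)>2P_n(W)+2t/n\big)\le e^{-t}.$$
For each integer $k\ge1$, Theorem 1 gives a deterministic $1/4$-net $\mathcal G_k$ of $\mathcal E\cap B(k^{1/\gamma})$ with at most $e^{C_0k}$ elements. Apply the last bound to $W=\{Yg(X)\le1/4\}$ for $g\in\mathcal G_k$, with $t=(C_0+1)k+x$. The total probability of failure, over all $k$ and $g$, is at most $e^{-x}$.

Given $f\in\mathcal E$, take $k=\lfloor\|f\|^\gamma\rfloor+1$ and $g\in\mathcal G_k$ within $1/4$ of $f$. Then
$$\mathcal R(f)\le P(Yg\le\tfrac14)\le2P_n(Yf\le\tfrac12)+\frac{2t}n\le4\widehat{\mathcal R}_l(f)+\frac{2t}n ,$$
which is (5). Integrating in $x$ gives
$$\mathbb E\,\mathcal R(\hat g_n)\le C\,\mathbb E\Big(\widehat{\mathcal R}_l(\hat g_n)+\frac{1+\|\hat g_n\|^\gamma}n\Big).$$
By (6), we may replace $\hat g_n$ on the right by any fixed $f$. This proves (7). ∎

### 5.3. Proof of Corollary 1

Since $g$ is Lipschitz, (A) holds with a constant depending only on $L$, $\beta$ and $d$. Extend $x_d-g(x')$ to a function $\varphi$ on $\mathbb R^d$ with $\beta$-Hölder norm at most $C$. Then $f^*\varphi\ge D$ on $\mathcal X$, and $|c_\lambda(\varphi)|\le C2^{-j\beta}$.

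Let $\varphi_J$ be the sum of the terms $c_\lambda(\varphi)\psi_\lambda$ with $j\le J$ and $\operatorname{dist}(Q_\lambda,\Gamma)\le A2^{-j}$. A discarded term of level $j\le J$ vanishes at $x$ unless $2^{-j}<D(x)/A$. Since $\beta\ge1$, for a large constant $A$ we obtain
$$|\varphi-\varphi_J|\le h+D/2,\qquad h=C2^{-J\beta}.$$
At most $C2^{j(d-1)}$ terms are kept at level $j$, so
$$\|\varphi_J\|\le C\sum_{j\le J}2^{j(\sigma-\beta)}\le C2^{J(\sigma-\beta)}.$$
The function $f=\varphi_J/h$ satisfies $1-f^*f\le2-D/(2h)$. Hence
$$\mathcal R_l(f)\le2P_X(D\le4h)\le C2^{-J\beta\kappa},\qquad\|f\|^{\gamma_1}\le C2^{J(d-1)}.$$
The upper bound follows from (7) with $2^J\asymp n^{1/(\kappa\beta+d-1)}$.

The lower bound is the usual hypercube argument. Let $z$ range over a grid of step $t$ in $[0,1]^{d-1}$. Let $g$ be $1/2$ plus disjoint smooth bumps of height $\pm ct^\beta$ centred at these points, with independent uniform signs. Give mass $1/n$ to each point $(z,1/2)$, and the remaining mass to the origin.

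The points $(z,1/2)$ are at distance at least $ct^\beta$ from $\Gamma$. These laws therefore belong to $\mathcal H(\beta,\kappa)$ when $t=Cn^{-1/(\kappa\beta+d-1)}$ and $n$, $L$ are large. Each such point is unobserved with probability at least $1/4$, and is then misclassified with probability $1/2$. The average risk is at least $ct^{1-d}/n$, which is the announced order. ∎

### 5.4. Proof of Theorem 2(i)

*Lower bound.* Take $N\asymp t^{1-d}$ points on a grid of step $t$ in $[0,1]^{d-1}\times\{0\}$, with independent uniform labels. Let $\Gamma$ be the union of the spheres of radius $t/4$ around them. Let $f^*$ equal the label inside each sphere and $1$ elsewhere. Then (A) holds uniformly in $t$.

By (F2), a function of norm at most $Ct^{-\sigma}$ separates the points with margin one. We can thus take $cR^{\gamma_1}\le N\le R^{\gamma_1}$. Give mass $1/n$ to all the points but one, which receives the rest. As in Section 5.3, every estimator has average risk at least $(N-1)/(8n)$.

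*Upper bound.* We may assume $R=2^{J\sigma}$. Starting from the unit dyadic cubes that meet $\mathcal X$, subdivide every cube whose closure meets $\Gamma$, down to level $J$. By (A), this gives a forest with at most $C2^{j(d-1)}$ nodes at level $j$. There are at most $\exp(CR^{\gamma_1})$ such forests, even when each leaf carries one of the marks $+$, $-$ or "boundary". On a leaf whose closure misses $\Gamma$, the rule $f^*$ is constant.

Let $W$ be the union of the boundary leaves, which all have level $J$. The number of cubes $Q_\lambda$ of level $j$ meeting $W$ is at most $C2^{j(d-1)}$ for $j\le J$, and at most $C2^{jd-J}$ for $j>J$. Take these sets of indices as blocks. By (9), the bounds (10) hold on the whole ball of radius $2^{J'\sigma}$, for each $J'\le J$, with exponent $\gamma_1$ and $\tau_{J'}=|j-J'|$. Step 2 of Section 5.1 then covers $B(R)$, uniformly on $W$, by $\exp(CR^{\gamma_1})$ balls of radius $1/4$.

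Use the sign of a centre on $W$, and the marks elsewhere. This defines a family of $\exp(CR^{\gamma_1})$ classifiers that does not depend on $P$ and contains one of zero risk. Any member with no training error has expected risk at most $CR^{\gamma_1}/n$, by the union bound. ∎

### 5.5. Proof of Theorem 2(ii)

Now $p=q>2$ and $s>2+d/p$. The space is isometric to $\ell^p$. Hence every nonempty closed convex set has a unique element of least norm, and weak convergence together with convergence of the norms implies strong convergence.

Write $[t]=|t|^{p-2}t$ and $E(f)=\|f\|^p/p$. Then
$$\langle E'(f),g\rangle=\sum_\lambda2^{ja}[c_\lambda(f)]c_\lambda(g).$$
An element $f$ of a convex set has least norm if and only if $\langle E'(f),g-f\rangle\ge0$ for all $g$ in the set. For compactly supported $g$, the terms of level at most $i$ in the sum add up to $\int g\,\pi_if$, where $\pi_if$ is the continuous function
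$$\pi_if=\sum_{\lambda:\,j\le i}2^{jsp}[c_\lambda(f)]\psi_\lambda .$$

We shall build a separation problem whose solution lies exactly on the margin throughout a cube, with a multiplier of positive density there. We then show that sampling this cube sparsely makes the estimator negative on a fixed proportion of it.

#### 5.5.1. Stability of a flat contact

**Lemma 3.** *Let $\zeta\in C_c^\infty$ and $r_\lambda=c_\lambda(\zeta u)-\zeta(2^{-j}k)c_\lambda(u)$. With $\vartheta=1/(2sp)$,*
$$\Big(\sum_{\lambda:\,j\ge1}2^{ja}|r_\lambda|^p\Big)^{1/p}\le C\|\zeta\|_{C^m}\|u\|^{1-\vartheta}\|u\|_{L^1}^\vartheta .$$

*Proof.* Let $P_\lambda$ be the best approximation of $u$ in $L^p(Q_\lambda)$ by polynomials of degree less than $m$. Let $T_\lambda$ be the Taylor polynomial of $\zeta$ of degree $m-1$ at $2^{-j}k$. By the vanishing moments,
$$r_\lambda=2^{jd}\int\Big((\zeta-\zeta(2^{-j}k))(u-P_\lambda)+(\zeta-T_\lambda)P_\lambda\Big)\psi_\lambda .$$
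Hölder's inequality gives
$$2^{ja/p}|r_\lambda|\le C\|\zeta\|_{C^m}2^{js}\Big(2^{-j}\|u-P_\lambda\|_{L^p(Q_\lambda)}+2^{-jm}\|u\|_{L^p(Q_\lambda)}\Big).$$
By (F3), the $\ell^p$ norm over level $j$ of the numbers $\|u-P_\lambda\|_{L^p(Q_\lambda)}$ is at most $C\min(2^{-js}\|u\|,\|u\|_{L^p})$. Level $j$ therefore contributes at most
$$C\|\zeta\|_{C^m}\big(2^{-j/2}+2^{j(s-m)}\big)\|u\|^{1-\frac1{2s}}\|u\|_{L^p}^{\frac1{2s}}.$$
Sum over $j$, and use $\|u\|_{L^p}\le C\|u\|_{L^1}^{1/p}\|u\|^{1-1/p}$, which follows from (F1). ∎

The next lemma is an analogue of the compact support property for higher-order variational problems [2]. Its proof is a De Giorgi iteration. We write $U_r$ for the open Euclidean ball of centre $x_0$ and radius $r$.

**Lemma 4.** *Let $U=U_{2\rho}$. Suppose that $f_0=0$ on $U$, and that $\pi_if_0\ge2c_0>0$ on $U$ for all large $i$. Then there are $j_0$ and $\varepsilon>0$ with the following property. Assume that $\|f-f_0\|\le\varepsilon$, that $0\le h\le\varepsilon$, that $f\ge h$ on $U$, and that*
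$$\langle E'(f),\zeta(f-h)\rangle\le0\quad\text{for all }\zeta\in C_c^\infty(U)\text{ with }0\le\zeta\le1.\tag{11}$$
*Then $f=h$ on $U_\rho$ and $c_0\le\pi_{j_0}f\le C$ on $U$. Moreover $c_\lambda(f)=0$ whenever $j>j_0$ and $Q_\lambda$ meets $U_{\rho/2}$.*

*Proof.* Put $\rho_i=\rho(1+2^{-i})$. Choose $\zeta_i\in C_c^\infty(U_{\rho_{2i}})$ with values in $[0,1]$, equal to $1$ on $U_{\rho_{2i+1}}$, and with $\|\zeta_i\|_{C^m}\le C^{i+1}$. Put $j_i=j_0+2i$. We take $j_0$ so large that $\pi_{j_0}f_0\ge2c_0$ on $U$ and that cubes of level $j>j_i$ have diameter less than $\rho4^{-i-1}$. For small $\varepsilon$ we have $3c_0/2\le\pi_{j_0}f\le C$ on $U$.

Define
$$u_i=\zeta_i(f-h)\ge0,\qquad e_i=\|u_i\|^p+\int u_i .$$
Then $u_{i+1}=\zeta_{i+1}u_i$. Since $u_0=\zeta_0(f-f_0-h)$, the number $e_0$ tends to $0$ with $\varepsilon$.

If $j>j_i$ and $Q_\lambda$ meets the support of $\zeta_{i+1}$, then $\zeta_i=1$ on $Q_\lambda$, and so $c_\lambda(f)=c_\lambda(u_i)$. Applying this at each stage $\nu<i$, we get, on the support of $\zeta_{i+1}$,
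$$|\pi_{j_i}f-\pi_{j_0}f|\le\sum_{\nu<i}C^{\nu+1}e_\nu^{1-1/p}.\tag{12}$$

Suppose that the right side of (12) is at most $c_0/2$ and that $e_i\le1$. Then (11), with $\zeta=\zeta_{i+1}$, gives
$$c_0\int u_{i+1}+\sum_{\lambda:\,j>j_i}2^{ja}[c_\lambda(u_i)]c_\lambda(u_{i+1})\le0 .$$
Write $c_\lambda(u_{i+1})=t_\lambda c_\lambda(u_i)+r_\lambda$, where $t_\lambda=\zeta_{i+1}(2^{-j}k)\in[0,1]$. Put $\epsilon_1=\vartheta(1-1/p)$. By Lemma 3, the weighted $\ell^p$ norm of $(r_\lambda)$ is at most $C^{i+1}e_i^{1/p+\epsilon_1}$. Hölder's inequality yields
$$c_0\int u_{i+1}+\sum_{\lambda:\,j>j_i}2^{ja}t_\lambda|c_\lambda(u_i)|^p\le C^{i+1}e_i^{1+\epsilon_1}.$$
Since $t_\lambda^p\le t_\lambda$, this inequality and the bound on $(r_\lambda)$ control the levels $j>j_i$ of $\|u_{i+1}\|^p$. The levels $j\le j_i$ contribute at most $C^{i+1}(\int u_{i+1})^p\le C^{i+1}e_i^p$. Thus
$$e_{i+1}\le C^{i+1}e_i^{1+\epsilon_1}.\tag{13}$$

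Take the same $C\geq1$ in (12) and (13), and choose $\omega\in(0,1)$ with $C\omega^{\epsilon_1}\le1/2$. If $e_0$ is small enough, induction shows that $e_i\le e_0\omega^i$ and that the right side of (12) is at most $2Ce_0^{1-1/p}\le c_0/2$, for every $i$.

Hence $\int_{U_\rho}(f-h)\le e_i\to0$, and $f=h$ on $U_\rho$. The last assertion follows because the cubes concerned lie in $U_\rho$. ∎

#### 5.5.2. A separation problem with a flat contact

*Step 1: the map $E'$ is not local.* Let $\omega_0,\dots,\omega_S$ be the filter of $\phi$, where $S\ge3$ is odd. Its end coefficients are nonzero. They have different moduli, because the roots of the filter polynomial other than $-1$ lie strictly on one side of the unit circle [6]. The reconstruction formula reads
$$\sqrt2\,\phi(2t-S)=\omega_S\phi(t)-\omega_0\psi(t)+\text{terms in }\phi(t-k),\ \psi(t-k)\text{ with }k\ge1 .$$
For $0<t<1$ it reduces to $\omega_S\phi(t)=\omega_0\psi(t)$. Choose $t_0\in(0,1)$ with $\phi(t_0)\ne0$. Since $p\ne2$,
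$$\Delta:=\omega_S[\phi(t_0)]-\omega_0[\psi(t_0)]=\omega_S\phi(t_0)\big(|\phi(t_0)|^{p-2}-|\psi(t_0)|^{p-2}\big)\ne0 .$$

Put $z_0=(t_0,\dots,t_0)$ and $g_0(x)=\prod_i\sqrt2\,\phi(2x_i-S)$. The function $g_0$ is supported in $[S/2,S]^d$, has coefficients only at level $0$, and satisfies
$$\sum_\lambda[\psi_\lambda(z_0)]c_\lambda(g_0)=\Delta^d\ne0.$$
By continuity and homogeneity, there is a closed ball $\Omega\subset(0,1)^d$ centred at $z_0$ such that $\langle E'(f),g_0\rangle\ne0$ for every nonzero $f\ge0$ supported in $\Omega$.

Define
$$\mathcal J=\{f:\ f(z_0)=\partial_1f(z_0)=0,\ \partial_1^2f(z_0)\ge1\}.$$
Let $f_0$ have least norm among the nonnegative functions of $\mathcal J$ supported in $\Omega$. On a neighbourhood of $[S/2,S]^d$, the function $\pi_if_0$ does not depend on $i$ for large $i$, and $\int g_0\,\pi_if_0\ne0$. Hence $f_0$ or $-f_0$ satisfies the hypothesis of Lemma 4 on some ball $U$ whose closure misses $\Omega$.

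We assume that $f_0$ does. In the other case, one replaces $f_0$ by $-f_0$ and reverses all the inequalities and labels attached to points of $\Omega$. Let $j_0$ and $\varepsilon$ be given by Lemma 4.

*Step 2: finitely many constraints outside $\overline U$.* Let $\mathcal C$ be the set of $f\in\mathcal J$ that are nonnegative on $\Omega\cup\overline U$ and vanish elsewhere. For $f\in\mathcal C$,
$$\langle E'(f_0),f-f_0\rangle=\langle E'(f_0),f\mathbb 1_\Omega-f_0\rangle+\langle E'(f_0),f\mathbb 1_{\overline U}\rangle\ge0 .$$
Indeed the first term is nonnegative by minimality, and the second equals $\int_Uf\,\pi_if_0$ for large $i$. So $f_0$ has least norm in $\mathcal C$.

Take a dense sequence $z_1,z_2,\dots$ of distinct points in $\mathbb R^d\setminus(\overline U\cup\{z_0\})$. Let $\mathcal C_N$ be the set of $f\in\mathcal J$ such that $f\ge0$ on $\overline U$ and, for $i\le N$,
$$f(z_i)\ge0\ \text{ if }z_i\in\Omega,\qquad f(z_i)=0\ \text{ otherwise}.$$
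These closed convex sets decrease to $\mathcal C$, so their elements of least norm converge to $f_0$. Fix $N$ such that the element $f_1$ of least norm in $\mathcal C_N$ satisfies $\|f_1-f_0\|<\varepsilon/2$.

We now turn the equalities into inequalities. For $i\le N$ with $z_i\notin\Omega$, take $g_i\in C_c^\infty$ with $g_i(z_i)=1$, vanishing near $\overline U$, near $z_0$ and at the other $N-1$ points. Choose $y_i=\pm1$ with $y_i\langle E'(f_1),g_i\rangle\ge0$. For $z_i\in\Omega$ put $y_i=1$. Let
$$\mathcal C'=\{f\in\mathcal J:\ f\ge0\text{ on }\overline U,\ \ y_if(z_i)\ge0\text{ for }i\le N\}.$$
If $f\in\mathcal C'$, then $f-\sum_{z_i\notin\Omega}f(z_i)g_i\in\mathcal C_N$. Therefore
$$\langle E'(f_1),f-f_1\rangle\ge\sum_{z_i\notin\Omega}f(z_i)\langle E'(f_1),g_i\rangle\ge0,$$
and $f_1$ has least norm in $\mathcal C'$.

*Step 3: a positive margin.* For small $h>0$, put $z_\pm=z_0\pm(2\sqrt h,0,\dots,0)$ and
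$$T_h=\overline U\cup\{z_0,z_+,z_-,z_1,\dots,z_N\}.$$
Give the label $y=1$ to $\overline U$ and to $z_\pm$, the label $-1$ to $z_0$, and the label $y_i$ to $z_i$. Let $f_h$ have least norm subject to $yf\ge h$ on $T_h$.

We claim that $f_h\to f_1$ as $h\to0$. Take $g\in C_c^\infty$ equal to $-1$ near $z_0$, and equal to the labels on $\overline U$ and at $z_1,\dots,z_N$. For each $\delta>0$, Taylor's formula shows that $(1+\delta)f_1+hg$ is admissible for small $h$. Hence $\limsup\|f_h\|\le\|f_1\|$.

By (F1), a weakly convergent subsequence of $(f_h)$ converges locally in $C^2$. The constraints $f_h(z_\pm)\ge h$ and $f_h(z_0)\le-h$ force its limit to lie in $\mathcal J$, and so in $\mathcal C'$. The limit is therefore $f_1$, and the convergence is strong.

Choose $T$ so that $\mathcal X$ contains $\Omega$, $\overline U$ and $z_1,\dots,z_N$ in its interior. Let $f^*=-1$ on the balls of radius $\sqrt h/2$ around the negative points of $T_h$, and $f^*=1$ elsewhere. The boundary consists of at most $N+3$ spheres, so (A) holds uniformly for small $h$. Take $h=C/R$, with $C$ such that $\|f_h/h\|\le R$. Every law carried by $T_h$ and labelled by $f^*$ then belongs to $\mathcal P(R)$.

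*Step 4: the multiplier.* For $\zeta$ as in (11), the function $f_h-\zeta(f_h-h)$ is admissible. So (11) holds, and Lemma 4 applies to $f_h$ for small $h$. Fix a closed cube $V\subset U_{\rho/2}$.

The constraints defining $f_h$ are strictly feasible. By the Lagrange multiplier theorem in $C(T_h)$, $E'(f_h)$ is a measure $\mu$ with the sign of the labels, carried by the points of $T_h$ where $yf_h=h$. Testing against a fixed cutoff function gives $\mu(\overline U)\le C$. By Lemma 4,
$$f_h=h\ \text{ on }V,\qquad\mu|_V\text{ has the density }\pi_{j_0}f_h\in[c_0,C].\tag{14}$$

#### 5.5.3. Errors of the estimator

Let $M$ and $A$ be large integers, to be fixed below. Until then, the constants do not depend on them, and $h$ is small in terms of both. Divide $V$ into cubes $Q$ of side $Ar$, and each of these into $A^d$ *cells* of side $r$, where
$$C_1(Mh)^{p-1}\le r^{sp}\le2C_1(Mh)^{p-1}\tag{15}$$
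and $C_1$ is a large constant. Let $K=|V|r^{-d}$ be the number of cells.

Call *atoms* the isolated points of $T_h$, the vertices of the cells, and the points of a finite $h^2$-net of $\overline U\setminus V$. Let $P_X$ spread the mass $K/n$ uniformly over $V$, and the remaining mass equally over the atoms.

Each open cell contains no observation with probability at least $1/4$. So, with probability at least $1/7$, at least $K/8$ cells are empty. For large $n$, with probability at least $1/8$, this occurs and every atom has empirical frequency at least half its mass. We work on this event.

Comparison with $f_h/h$ in (1) gives $\widehat{\mathcal R}_l(\hat f_n)\le\alpha_n\Phi(R)$, which tends to $0$. For large $n$ we thus have $y\hat f_n\ge1-h$ at every atom. Put
$$F=\frac{h\hat f_n}{1-h},\qquad w=F-f_h .$$
Then $yF\ge h$ at the atoms. In particular, $w\ge0$ at the vertices of the cells.

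*An upper bound on $E(F)$.* Let $v$ be the sum of the bumps $\chi((\cdot-z)/r)$, where $z$ ranges over the centres of the empty cells. Then $\int v\ge c$, and $\|v\|\le Cr^{-s}$ by (F2).

By Lemma 4, no index of level $j>j_0$ carries a nonzero coefficient of both $v$ and $f_h$. At the levels $j\le j_0$, $v$ has boundedly many nonzero coefficients, all bounded. Taylor's formula at these levels, together with (14), gives
$$E(f_h-Mhv)\le E(f_h)-cMh+C(Mh)^2+C(Mh)^pr^{-sp}.$$
For $C_1$ large and $h$ small, the right side is at most $E(f_h)-cMh/2$.

The function $(f_h-Mhv)/h$ has zero empirical hinge risk, so its norm is at least $\|\hat f_n\|$. It follows that
$$E(F)\le E(f_h)-cMh+Ch.\tag{16}$$

*A lower bound on $E(F)$.* By (16) and (F1), $F$ has a bounded Lipschitz constant. Since $F\ge h$ on the $h^2$-net, we get $F\ge0$ on $\overline U\setminus V$. Hence
$$\langle E'(f_h),w\rangle=\int(yF-h)\,d|\mu|\ge c_0\int_Vw_+-C\int_Vw_--Ch .$$
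Since $p\ge2$, we also have $E(F)\ge E(f_h)+\langle E'(f_h),w\rangle+c\|w\|^p$. Put $I=\int_Vw_-$. For $M$ large, comparison with (16) gives
$$\|w\|^p+\int_V|w|+Mh\le CI.\tag{17}$$

*The misclassified set.* On a cube $Q$, the function $w$ is within $\operatorname{osc}_Qw$ of a polynomial of degree less than $m$. By equivalence of norms on polynomials, this polynomial varies over a cell by at most $C/A$ times the mean of its modulus over $Q$. Since $w\ge0$ at the vertices,
$$w_-\le\frac C{A|Q|}\int_Q|w|+C\operatorname{osc}_Qw\qquad\text{on }Q.$$
Let $W=\{x\in V:\hat f_n(x)<0\}$. On $V\setminus W$ we have $w_-\le h$. Integrating, and using Hölder's inequality and (F3), we obtain
$$I\le h|V|+\frac CA\int_V|w|+C|W|^{1-1/p}(Ar)^s\|w\|.$$
By (17), we can now fix $M$ and $A$ so that the first two terms add up to at most $I/2$. Using (17) again, and then (15),
$$|W|\ge cI\,r^{-sp/(p-1)}\ge cMh\,r^{-sp/(p-1)}\ge c .$$

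Every point of $W$ has label $1$. Hence $\mathcal R(\hat f_n)\ge cK/n$ with probability at least $1/8$. Finally,
$$K\asymp h^{-d(p-1)/(sp)}\asymp R^{\gamma_2},$$
which completes the proof. ∎
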